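# From one elimination order to many: what multi-operator cluster DAGs gain by duplication

Claude

*Autonomous unpublished manuscript*

## Abstract

The Multi-operator Cluster DAG (MCDAG) architecture duplicates the chance variables of an influence diagram, so that each utility can eliminate its copies in its own order. We determine how much this freedom is worth on diagrams without observations. Suppose that such a diagram has $N$ nodes and MCDAG width at most a fixed $k$, and that only $t\le N$ elimination orders may be used. Up to polylogarithmic factors, the worst-case width becomes $1$ if $k=1$, $\min\{\sqrt N,N/t\}$ if $k=2$, and $N/t$ if $k\ge3$. In particular, there are explicit binary diagrams which have an MCDAG of width 3 and linear size, but on which every single order has width $\Omega(N/\log^3N)$. We also prove that, for fixed $k$, losing a power of $\log N$ in this bound is unavoidable.

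## 1 INTRODUCTION

Variable elimination algorithms for influence diagrams usually process the variables along one order [Jensen *et al.*, 1994; Madsen and Jensen, 1999]. Since expectation is linear, a chance variable can be summed out of each utility term separately. This *duplication* was first performed on the fly [Dechter, 2000]. The MCDAG architecture [Pralet *et al.*, 2006] performs it in advance, and then chooses an elimination order for each resulting subproblem. Its authors support this choice, in their footnote 4, with a diagram on which it lowers the induced-width from 2 to 1.

This paper finds how far that separation can be pushed. We work with diagrams without observations, like the one in the footnote, since in these no temporal constraint affects the order of the chance variables. We show that a width of 3 with separate orders can become almost linear in the size $N$ of the diagram with a common order. A width of 2 can become about $\sqrt N$ and no more, and a width of 1 stays 1. For fixed MCDAG width, we also obtain the whole trade-off between the width and the number of orders, up to polylogarithmic factors. The question is formalized in Section 2. Lower bounds (Section 3) and upper bounds (Section 4) are then combined into the main theorem and related to earlier work (Section 5), before other settings are discussed (Section 6). Complete proofs are in the Appendix.

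## 2 MOTIVATIONS

**Notations and definitions** An influence diagram has a set $C$ of chance variables, a set $D$ of decisions and a set $U$ of utilities. Its *size* is $N=|C|+|D|+|U|$. Each $x\in C$ carries a conditional distribution $P_x$, whose scope is the *family* $\{x\}\cup pa(x)$, and each $u\in U$ is a function of $pa(u)$. All diagrams below are *observation-free*: no decision has a chance parent. The maximal expected utility is then

$$\max_D\sum_C\Big(\prod_{x\in C}P_x\Big)\Big(\sum_{u\in U}u\Big).\tag{1}$$

Eliminating a vertex $v$ of a graph $G$ deletes $v$ and turns its remaining neighbors into a clique, called the *hyperedge created* by $v$. The width $w(G,o)$ of an elimination order $o$ is the largest size of a created hyperedge, and its minimum over $o$ is the treewidth of $G$. An order on a larger set acts on $G$ by restriction. We write $\partial X$ for the set of vertices outside $X$ that have a neighbor in $X$, and $\log$ for the logarithm in base 2. The following fact is classical [Rose *et al.*, 1976].

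**Proposition 1.** *Let $X_o(v)$ be the component of $v$ in the subgraph induced by $v$ and the vertices eliminated before $v$. The hyperedge created by $v$ is $\partial X_o(v)$.*

Hence the width of an order cannot increase when passing to a subgraph. Moreover, if a connected set is entirely eliminated before $w$ of its neighbors, then its last vertex creates a hyperedge of size at least $w$.

### 2.1 THE MACROSTRUCTURE WITHOUT OBSERVATIONS

Let $A_u$ be the set of chance ancestors of $u$. Apply the rewriting rules of [Pralet *et al.*, 2006] to Equation 1, treating children before parents. In the term of $u$, the simplification rules delete the chance variables outside $A_u$, and the recomposition rule gathers the others in one node. This gives

$$\max_D\ \sum_{u\in U}\Big(\sum_{A_u}u\prod_{x\in A_u}P_x\Big).\tag{2}$$

For $A_u\neq\emptyset$, the expression in parentheses is the *sum node* $n_u$. The remaining rules distribute the decisions among max nodes, each decision being eliminated in at most one of them.

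For a node $n$, let $w(n,o)$ be the size of the largest hyperedge created when the variables that $n$ eliminates are taken in the order $o$. The width of the architecture is

$$w_{mcdag}=\max_n\min_o w(n,o).$$

Let $H_u$ be the graph joining any two variables that occur together in a function of $n_u$, and let $G_u$ be its subgraph induced by $A_u$. Thus $w(n_u,o)$ is obtained by eliminating $A_u$ from $H_u$.

**Proposition 2.** *If $w_{mcdag}\le k$, then every $G_u$ has treewidth at most $k$, and $w(G_u,o)\le w(n_u,o)\le w(G_u,o)+k$ for every order $o$.*

### 2.2 LIMITING THE NUMBER OF ORDERS

**Definition 1.** *The $t$-order width of a diagram is*

$$w^{(t)}=\min_{o_1,\dots,o_t}\ \max_n\ \min_{1\le j\le t}w(n,o_j),$$

*where the $o_j$ are total orders on $C\cup D$. We denote by $g_k(N,t)$ the largest value of $w^{(t)}$ over the observation-free diagrams of size at most $N$ with $w_{mcdag}\le k$.*

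Max nodes eliminate disjoint sets of decisions, so one order serves them all optimally. Only the sum nodes compete.

The parameter $w^{(1)}$ models on-the-fly duplication in a favorable form. The variables are processed along the best possible order, the utility terms are kept apart, and each term is first cleared of its barren variables. The only thing taken away from the MCDAG is the use of several orders.

**Example** The diagram of footnote 4 is $\max_d\sum_{r_1,r_2}P_{r_1}P_{r_2|r_1}(U_{d,r_1}+U_{d,r_2}+U_d)$. Once $r_2$ is removed from the first term, eliminating $r_1$ before $r_2$ has width 1 in both sum nodes. So $w^{(1)}=w_{mcdag}=1$, and this example leaves open whether several orders are ever needed.

## 3 DIAGRAMS THAT NEED MANY ORDERS

Graphs with no good common order are easy to find. The difficulty is to realize many large graphs of this kind as ancestral sets of one small DAG. They must then share most of their variables, and sharing a variable means sharing all its ancestors, which tends to increase the treewidth.

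**Definition 2.** *Consider a DAG of chance variables, each with at most two parents, in which $n$ variables are designated as outputs. For an output $a$, let $G_a$ be the moral graph of $a$ and its ancestors, obtained by making each of their families a clique. The DAG is a $(k,w,\delta)$-gadget if:*

- *every $G_a$ has an order of width at most $k$ that ends with $a$;*
- *every order $o$ on the variables satisfies $w(G_a,o)\ge w$ for at least $\delta n$ outputs $a$.*

The *diagram of a gadget* is obtained by adding one decision $d$ and, for each output $a$, a utility with parents $d$ and $a$. For $k\ge1$ and $\delta>0$, it satisfies $w_{mcdag}\le k$ and $w^{(1)}\ge w$. All variables are taken to be binary.

### 3.1 A GADGET OF WIDTH 2

Let $n$ be even, and take parentless *hubs* $y_1,\dots,y_n$. For each $i$, build a directed path of new variables that consists of consecutive pairs $b_{ij}\to a_{ij}$, one for each $j\ne i$. Add the arcs $y_j\to b_{ij}$ and $y_i\to a_{ij}$. The last variable of this path is the $i$th output.

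**Proposition 3.** *This DAG is a $(2,n/2,1/2)$-gadget with $n$ outputs and fewer than $2n^2$ variables.*

The $i$th output needs $y_i$ to be eliminated after almost all other hubs, and these requirements conflict. Only the hubs are shared, so the width obtained is of the order of the square root of the size.

### 3.2 A GADGET OF WIDTH 3

To share much more, we use the wrapped butterfly network (see [Leighton, 1992]). Let $r\ge4$. A *site* is a pair $v=(\ell,z)$, where $\ell\in\mathbb Z_r$ is its *level* and $z$ is a string of bits indexed by $\mathbb Z_r$. For $c\in\{0,1\}$, the successor $vc$ of $v$ has level $\ell+1$, and its string is $z$ with bit $\ell$ set to $c$.

The walks of at most $r-1$ steps from $v$ end at distinct sites. Indeed, their lengths can be read from the levels and their choices from the strings. These walks therefore form a complete binary tree $T_v$ with $2^{r-1}$ leaves.

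For every site $v$, every $c\in\{0,1\}$ and every $1\le h\le r-1$, create the following variables.

| Variable | Parents |
|---|---|
| $x_v$ | none |
| $e_{v,c}$ | $x_v,\ x_{vc}$ |
| $a_{v,0}$ | $x_v$ |
| $b_{v,c,h}$ | $e_{v,c},\ a_{vc,h-1}$ |
| $a_{v,h}$ | $b_{v,0,h},\ b_{v,1,h}$ |

The outputs are the variables $a_{v,r-1}$.

**Proposition 4.** *This DAG is a $\big(3,\frac{2^r}{256r},\frac1{128r}\big)$-gadget with $r2^r$ outputs and $(3r+1)r2^r$ variables. If $N$ is the size of its diagram, then this diagram has an MCDAG of width 3 with $O(N)$ clusters, once identical clusters are merged.*

Informally, moralization draws $T_v$ on the $x$ variables, and the $a$ and $b$ variables collect this tree into one ancestral set. Each tree is easy to eliminate from its leaves upwards, but each site occurs at every depth in some tree. The proof stops an arbitrary order when a random walk through all levels meets the remaining sites with a small constant probability. At that time, many trees contain an eliminated connected set with a very large boundary.

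### 3.3 FROM ONE ORDER TO $t$ ORDERS

A gadget that defeats one order need not defeat several. To defeat $t$ orders, we take several copies of it, and let each utility depend on one randomly chosen output of each copy.

**Proposition 5.** *Consider a $(k,w,\delta)$-gadget with $k\ge2$, $\delta>0$, $\nu$ variables and $n$ outputs. Let $t\ge1$ and $q=\lceil\delta^{-1}\ln(2t)\rceil$. There is a diagram of size $O(q\nu+nq^2t)$, with one decision and at most two parents per node, such that $w_{mcdag}\le k$ and $w^{(t)}\ge w$.*

## 4 BUILDING COMMON ORDERS

We now show that these constructions are nearly optimal for their widths. At width 1, separate orders bring nothing.

**Proposition 6.** *If $w_{mcdag}\le1$, then $w^{(1)}\le1$.*

At width 2, no sharing can improve much on the hubs.

**Proposition 7.** *If $w_{mcdag}\le2$, then $w^{(1)}=O(\sqrt{N\log N})$.*

The order is topological, except that the parents of a random sample of variables are postponed to the end. It works because the graphs $G_u$ have no $K_4$ minor, while every variable with two chance parents creates a triangle. This forces the remaining children of an eliminated connected set to form two intervals along directed paths, and the sample keeps these intervals short.

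At any fixed width, a common order can still save a power of $\log N$.

**Proposition 8.** *For fixed $k$, if $w_{mcdag}\le k$, then $w^{(1)}=O\big(N/(\log N)^{1/(2k+3)}\big)$.*

The last bound is a direct consequence of a theorem of van den Heuvel and Kierstead [2021].

**Proposition 9.** *For fixed $k$, if $w_{mcdag}\le k$ and $1\le t\le N$, then $w^{(t)}=O\big((N/t)\log^2N\big)$.*

## 5 COMPARISON WITH EXISTING RESULTS

The preceding propositions relate to three lines of work.

- For influence diagrams, the separation from on-the-fly duplication in [Pralet *et al.*, 2006] is 1 against 2. The larger gaps in Section 2.3 of that paper come from duplication itself and from relaxing temporal constraints. Definition 1 grants both mechanisms to the competitor. Even so, on the butterfly diagrams, tabular elimination along any one order builds a table with $2^{\Omega(N/\log^3N)}$ entries, whereas the merged MCDAG is evaluated in $O(N)$ arithmetic operations.

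- Common orders for several graphs were studied by van den Heuvel and Kierstead [2021]; see also [Bär, 2025]. Further bounds for strong coloring numbers appear in [arXiv:2612.20039, Corollary 5.2]. The van den Heuvel–Kierstead bound grows linearly with the number of graphs, so it gives nothing for one order and close to $N$ utilities. Propositions 7 and 8 cover that range. The argument for the hubs is the star argument of their Example 2.2. We know of no earlier lower bound that is nearly linear in the size of a DAG generating all the graphs.

- Several tools in the proofs are standard. These include random hitting sets, the union bound behind Proposition 5, and the closure of a set of bags under lowest common ancestors, as used in [Fomin *et al.*, 2012].

Together, the propositions determine $g_k$ up to polylogarithmic factors.

**Theorem 1.** *For observation-free diagrams, sufficiently large $N$ and $1\le t\le N$, the following bounds hold, with constants depending only on $k$.*

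1. $g_1(N,t)=1$.

2. *At width 2,*
$$\Omega\Big(\min\Big\{\sqrt{\tfrac{N}{\log 2t}},\ \tfrac{N}{t\log^2 2t}\Big\}\Big)\le g_2(N,t)\le O\Big(\min\Big\{\sqrt{N\log N},\ \tfrac{N\log^2N}{t}\Big\}\Big).$$

3. *For every fixed $k\ge3$,*
$$\Omega\Big(\frac{N}{t\log^6N}\Big)\le g_k(N,t)\le O\Big(\frac{N\log^2N}{t}\Big),$$
$$\Omega\Big(\frac{N}{\log^3N}\Big)\le g_k(N,1)\le O\Big(\frac{N}{(\log N)^{1/(2k+3)}}\Big).$$

*The lower bounds hold with binary variables, one decision and at most two parents per node.*

In particular, even when $w_{mcdag}\le2$, keeping the width polylogarithmic may require $N/(\log N)^{O(1)}$ different orders.

## 6 POSSIBLE EXTENSIONS

Only scopes enter the proofs. Theorem 1 therefore applies whenever the macrostructure is Equation 2 with other operators, as for the observation-free pessimistic possibilistic diagrams of [Pralet *et al.*, 2006]. It also bears on Bayesian networks: the gadgets show that computing many prior marginals, each on its own ancestral subnetwork, may require different orders for different queries.

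The lower bounds remain valid when observations are allowed, since the class of diagrams only grows. The upper bounds are proved here for observation-free diagrams only.

## 7 CONCLUSION

Choosing one elimination order per computation node can reduce the width from almost the size of the diagram to 3. Without observations, 3 is the smallest width at which a gap of this magnitude occurs, and a small stock of orders cannot replace the free choice made by the MCDAG. The exact powers of the logarithm remain open. In particular, we do not know whether $g_2(N,1)=\Theta(\sqrt N)$.

## APPENDIX: PROOFS

### Proof of Proposition 2

The first inequality and the treewidth bound hold because $G_u$ is a subgraph of $H_u$. The graph $G_u$ is connected, since every vertex has a directed path to the clique formed by the chance parents of $u$. Every decision of $H_u$ has a neighbor in $A_u$. By Proposition 1, the last variable of $A_u$ thus creates a hyperedge containing all decisions of $H_u$, whatever the order. So $H_u$ has at most $k$ decisions. The hyperedges created in $H_u$ and $G_u$ differ only by decisions. ∎

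### Proof of Proposition 3

For the $i$th output, first eliminate the hubs $y_j$ with $j\ne i$. Each has at most two neighbors, and these are already adjacent. Next eliminate the path from its beginning, except for the output. Each step creates a hyperedge made of $y_i$ and the next variable. Finish with $y_i$ and the output. This order has width at most 2.

Now take any order, and let $y_i$ be one of its first $n/2$ hubs. The moral graph of the $i$th output contains the paths $y_i-b_{ij}-y_j$. For each of the at least $n/2$ hubs $y_j$ that come after $y_i$, the hyperedge created by $y_i$ contains $b_{ij}$ or $y_j$. ∎

### Proof of Proposition 4

**An order of width 3.** Fix a site $v$. For a site $s$ of height $h$ in $T_v$, the moral graph of the output $a_{v,r-1}$ contains $x_s$ and $a_{s,h}$. If $h\ge1$, it also contains $e_{s,c}$ and $b_{s,c,h}$ for $c=0,1$. It has no other vertices.

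We show by induction on $h$ that all variables belonging to the subtree of $s$, except $x_s$ and $a_{s,h}$, can be eliminated with width at most 3, leaving only the hyperedge $\{x_s,a_{s,h}\}$. For $h=0$ there is nothing to do. Otherwise, treat the two subtrees, and continue as follows. The first three rows are performed for $c=0$ and for $c=1$.

| Eliminated variable | Hyperedge created |
|---|---|
| $x_{sc}$ | $x_s,\ e_{s,c},\ a_{sc,h-1}$ |
| $a_{sc,h-1}$ | $x_s,\ e_{s,c},\ b_{s,c,h}$ |
| $e_{s,c}$ | $x_s,\ b_{s,c,h}$ |
| $b_{s,0,h}$ | $x_s,\ b_{s,1,h},\ a_{s,h}$ |
| $b_{s,1,h}$ | $x_s,\ a_{s,h}$ |

At the root, finish with $x_v$ and the output. The computations in the table depend on $(s,h)$ but not on $v$. After merging, there are $O(1)$ clusters for each pair $(s,h)$ and each output, which makes $O(N)$ clusters and arcs in total.

**A stationary walk.** Choose $\ell\in\mathbb Z_r$ uniformly, together with independent fair bits $\beta_i$ for $i\in\mathbb Z$. Let $W_i$ be the site of level $\ell+i$ whose bit in position $\ell+j$ is $\beta_j$, for $i-r\le j<i$. The sequence $(W_i)$ is stationary, and $W_0$ is uniform. Given $W_0$, the sequence $W_0,\dots,W_{r-1}$ is a uniformly random branch of $T_{W_0}$.

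A *lap* is a block $W_i,\dots,W_{i+r-1}$ that starts at level 0. Given $\ell$, all laps have the same distribution, which does not depend on $\ell$. The lap starting at $i$ depends only on $\beta_{i-r},\dots,\beta_{i+r-2}$. Hence, given $\ell$, the first, third and fifth of five consecutive laps are independent.

**Choosing a time.** Fix any order $o$, and order the sites according to their variables $x_v$. For a set $R$ of sites, let $\theta(R)$ be the probability that a lap meets $R$. A lap visits any given site with probability $2^{-r}\le1/16$. The shortest final segment $R$ of the order with $\theta(R)\ge1/8$ therefore satisfies

$$1/8\le\theta:=\theta(R)\le3/16.$$

Let $p_i=\Pr[W_0,\dots,W_{i-1}\notin R]$. Any $r$ consecutive positions are covered by two laps, and any $6r$ consecutive positions contain five consecutive laps. Thus $p_r\ge1-2\theta$ and $p_{6r}\le(1-\theta)^3$, which gives

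$$p_r-p_{6r}\ge\theta-3\theta^2\ge5/64.$$

Put $\alpha_i=p_i-p_{i+1}=\Pr[W_0,\dots,W_{i-1}\notin R,\ W_i\in R]$. Dropping the condition on $W_0$ and using stationarity gives $\alpha_{i+1}\le\alpha_i$. Consequently,

$$\alpha_{r-1}\ge\frac1{5r}\sum_{i=r}^{6r-1}\alpha_i=\frac{p_r-p_{6r}}{5r}\ge\frac1{64r}.$$

**Many outputs have large width.** Call a leaf of $T_v$ *exposed* if it is the only site of its branch that belongs to $R$. Let $f(v)$ be the fraction of leaves of $T_v$ that are exposed. The mean of $f$ is $\alpha_{r-1}$, and $f\le1$. Hence $f(v)\ge1/(128r)$ for at least a fraction $1/(128r)$ of the sites.

Fix such a site $v$. The moral graph of $a_{v,r-1}$ contains a copy of $T_v$ on the $x$ variables, because $x_s$ and $x_{sc}$ are the parents of $e_{s,c}$. In this copy, the vertices strictly above exposed leaves form a connected set. This set lies outside $R$, so it is eliminated before all exposed leaves, each of which is adjacent to it. By Proposition 1, the width is at least $2^{r-1}/(128r)$. ∎

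### Proof of Proposition 5

A *box* is a product $E_1\times\dots\times E_q\subseteq\{1,\dots,n\}^q$ with $|E_j|\le(1-\delta)n$ for all $j$. Any $t$ boxes cover at most a fraction $t(1-\delta)^q\le1/2$ of all tuples, and there are at most $2^{nqt}$ choices of $t$ boxes. Draw $nqt+1$ tuples independently and uniformly. The probability that some $t$ boxes cover them all is at most $1/2$. Fix a list of tuples for which this does not happen.

Take $q$ disjoint copies of the gadget and a decision $d$. A tuple of the list designates one output $a_j$ in each copy $j$. For each tuple, add a new path $z_1\to\dots\to z_q$, the arcs $a_j\to z_j$, and a utility with parents $d$ and $z_q$. The size is $q\nu+(nqt+1)(q+1)+1$.

In the sum node of this utility, eliminate each $G_{a_j}$ except $a_j$, then the $a_j$, and then $z_1,\dots,z_q$. This has width at most $\max\{k,2\}=k$. The max node has width 0.

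For any order $o$, the tuples satisfying $w(G_{a_j},o)<w$ for all $j$ form a box. Given $t$ orders, some tuple of the list avoids all $t$ corresponding boxes. The graph $G_u$ of its utility contains every $G_{a_j}$, so it has width at least $w$ under each of the $t$ orders. ∎

### Proof of Proposition 6

Fix a sum node $n_u$. Each of its functions has at most two variables. Also, no cycle of $H_u$ contains a chance variable, since the first eliminated vertex of that cycle would create a hyperedge of size at least 2.

From each parent of $u$, follow parents backwards until a decision or a parentless variable is reached. This gives at most two directed paths. The graph $H_u$ is their union, with an edge between their last vertices if there are two paths. If the paths meet, this edge closes a cycle unless one parent of $u$ is the parent of the other, in which case one path contains the other. So $H_u$ is always a path, and decisions can only be its ends. By the proof of Proposition 2, it contains at most one decision.

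Eliminate first the chance variables that have no decision among their ancestors, in topological order. Then eliminate the other chance variables in reverse topological order. In every $H_u$, each step removes an end of the remaining path. ∎

### Proof of Proposition 7

Each $G_u$ has treewidth at most 2. It therefore has no $K_4$ minor: it does not contain four disjoint connected sets that are pairwise adjacent. Every variable of $A_u$ has at most two chance parents, and the chance parents of $u$ form a clique $Q_u$ of size at most 3.

Fix a topological order of $C$, to which the words *earlier* and *later* refer. For $v\in A_u$, let $K=K(u,v)$ be the component of $v$ in the subgraph of $G_u$ induced by $v$ and the earlier variables. Let $F=F(u,v)$ be the set of variables of $A_u$ that are later than $v$ and have a parent in $K$.

**Step 1: $F$ splits into two chains for the ancestor relation.** By Dilworth's theorem [1950], it suffices to exclude three pairwise incomparable elements $p,p',p''\in F$.

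For each variable of $A_u\setminus Q_u$, choose a child in $A_u$. Following these choices from $p,p',p''$ until $Q_u$ is reached gives directed paths $\pi,\pi',\pi''$, all disjoint from $K$. If they are pairwise disjoint, their last vertices are pairwise adjacent, and together with $K$ they form a $K_4$ minor.

Otherwise, let $c$ be the earliest vertex lying on two of them, say $\pi$ and $\pi'$. By incomparability, $c\notin\{p,p'\}$. Consider the following three sets:

- the part of $\pi$ before $c$;
- the part of $\pi'$ before $c$;
- the union of $\pi''$ with the part of $\pi$ from $c$ onwards.

They are disjoint by the choice of $c$. The third is connected, because both of its paths end in the clique $Q_u$. The first two end in distinct parents of $c$, so the three sets are pairwise adjacent. They contain $p$, $p'$ and $p''$ respectively, so each is adjacent to $K$. This is again a $K_4$ minor.

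For every pair $(u,v)$, fix a partition of $F$ into two chains, each listed in topological order.

**Step 2: if $X\subseteq K$ is connected, the members of a chain that have a parent in $X$ are consecutive.** A chain $p_1,p_2,\dots$ lies on a directed path $\pi$ in $A_u$, all of whose vertices are later than $v$. Suppose that $i<j<l$, that $p_i$ and $p_l$ have parents in $X$, and that $p_j$ has none.

Let $y\in K\setminus X$ be a parent of $p_j$, and let $X'$ be the component of $K-y$ containing $X$. Since $K$ is connected, $X'$ is adjacent to $y$. Moreover, $y$ is adjacent both to $p_j$ and to the predecessor of $p_j$ on $\pi$, which is another parent of $p_j$. Hence $\{y\}$, $X'$, the part of $\pi$ before $p_j$ and the rest of $\pi$ form a $K_4$ minor, a contradiction.

**Step 3: the order.** Let $s=\lceil\sqrt{N\ln N}\rceil$. A *window* is a set of $s$ consecutive members of one of the chains. There are at most $N^3$ windows over all pairs $(u,v)$. A sample of $\lceil4(N/s)\ln N\rceil$ independent uniform chance variables misses a given window with probability at most $N^{-4}$. So some set $Z\subseteq\bigcup_uA_u$ of size $O(\sqrt{N\log N})$ meets every window. Let $R$ be the set of chance parents of members of $Z$, so that $|R|\le2|Z|$. The order $o$ eliminates $C\setminus R$ topologically, and then $R$.

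In $G_u$, a variable of $R$ creates a hyperedge contained in $R$. Consider $v\notin R$, and put $X=X_o(v)$. Then $X\subseteq K(u,v)\setminus R$, so no member of $Z$ has a parent in $X$. By Step 2, fewer than $2s$ members of $F(u,v)$ have a parent in $X$.

Let $y\in\partial X\setminus(R\cup Q_u)$. Then $y$ is later than $v$, since otherwise it would belong to $X$. It lies with some $x\in X$ in the family of a variable $p\in A_u$. This variable $p$ is $y$ or a child of $y$, so it is later than $v$, and $x$ is one of its parents. Thus $p$ is one of the fewer than $2s$ members of $F$ just counted. Each of them accounts for at most two vertices $y$, so

$$|\partial X|\le|R|+3+4s.$$

Proposition 2 completes the proof. ∎

### Proof of Proposition 8

Constants may depend on $k$, and $N$ is assumed large.

**Separators.** Let $G$ have at most $N$ vertices and treewidth at most $k$, and let $s\ge1$. There is a set $S$ of at most $2(k+1)N/s$ vertices such that every component of $G-S$ has fewer than $s$ vertices and at most $2k+2$ neighbors.

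To see this, root a tree decomposition of width at most $k$. As long as possible, select a lowest node whose subtree contains at least $s$ vertices not yet discarded, and discard these vertices. At most $N/s$ nodes are selected, and deleting their bags leaves components with fewer than $s$ vertices. Closing the selection under lowest common ancestors at most doubles its size. Each component of the rest of the tree is then adjacent to at most two selected nodes. Take for $S$ the union of the selected bags.

**Many disjoint boundaries.** Put $\lambda=\log N$. The union of the graphs $G_u$ is covered by at most $N$ cliques of size at most $k+1$, so it has $O(N)$ edges. The set $R_0$ of its vertices of degree greater than $\lambda$ therefore has size $O(N/\lambda)$.

Fix $u$ and let $G=G_u-R_0$. Put $L=\lceil\lambda^2\rceil$ and $J=\lfloor\lambda/(4\log L)\rfloor$. For $1\le j\le J$, let $S_j$ be a separator of $G$ as above for $s=L^j\le N^{1/4}$. For $x\notin S_j$, let $B_j(x)\subseteq S_j$ be the neighborhood in $G$ of the component of $x$ in $G-S_j$. Call $j$ *good* for $x$ if $x\notin S_j$ and $B_j(x)$ avoids every $S_i$ with $i>j$. For a given $x$, the sets $B_j(x)$ with $j$ good are pairwise disjoint.

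A vertex is adjacent to at most $\lambda$ components of $G-S_j$. The number of vertices for which a given $j$ is not good is thus at most

$$|S_j|+\lambda L^j\sum_{i>j}|S_i|=O(\lambda N/L)=O(N/\lambda).$$

By averaging, all but $O(N/\lambda)$ vertices have at least $J/2$ good indices.

**One random set for all utilities.** Put each chance variable in $R_1$ independently with probability $\varepsilon=\lambda^{-1/(2k+3)}$. Call $x$ *enclosed* if $B_j(x)\subseteq R_1$ for some good $j$. A vertex with at least $J/2$ good indices fails to be enclosed with probability at most

$$\exp(-\varepsilon^{2k+2}J/2)=\exp\big(-\Omega(\lambda^{1/(2k+3)}/\log\lambda)\big)\le1/\lambda.$$

So the number $Y_u$ of vertices of $G$ that are not enclosed has mean $O(N/\lambda)$.

Changing whether one variable belongs to $R_1$ changes $Y_u$ by at most $\lambda\sum_jL^j\le2\lambda N^{1/4}$. The bounded differences inequality [McDiarmid, 1989] states that a function of at most $N$ independent variables, each affecting it by at most $c$, exceeds its mean by $a$ with probability at most $\exp(-2a^2/(Nc^2))$. Here it gives

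$$\Pr[Y_u\ge\mathbb EY_u+N/\lambda]\le\exp\big(-\sqrt N/(2\lambda^4)\big).$$

There are at most $N$ utilities, and $|R_1|\le2\varepsilon N$ with probability at least $1/2$. We can therefore fix $R_1$ with $|R_1|\le2\varepsilon N$ and $Y_u=O(N/\lambda)$ for every $u$.

Let $R=R_0\cup R_1$. A component of $G_u-R$ has fewer than $N^{1/4}$ vertices if it contains an enclosed vertex, and at most $Y_u$ vertices otherwise. In any order of $C$ that ends with $R$, each hyperedge created in $G_u$ lies in the union of $R$ and at most one such component. Its size is $O(\varepsilon N)$, and Proposition 2 applies. ∎

### Proof of Proposition 9

Theorem 1.7 and Proposition 1.1 of [van den Heuvel and Kierstead, 2021], applied with radii at least the number of vertices, give the following statement. Any $m$ graphs $G_1,\dots,G_m$ on the same vertex set have a common order $o$ with

$$w(G_i,o)+1\le(m+1)\,\mathrm{td}(G_i)^2\quad\text{for all }i,$$

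where $\mathrm{td}$ denotes treedepth. A graph with at most $N$ vertices and treewidth at most $k$ has treedepth $O((k+1)\log N)$ [Bodlaender *et al.*, 1995].

Extend each $G_u$ to $C$ by adding isolated vertices. Split the utilities into $t$ groups of at most $\lceil N/t\rceil$ members, take a common order for each group, and apply Proposition 2. ∎

### Proof of Theorem 1

The upper bounds are Propositions 6 to 9. The example of Section 2.2 shows that $g_k(N,t)\ge1$ for $k\ge1$. This proves the first item. It also proves the other lower bounds whenever they are bounded by a constant, so we may assume that the parameters $n\ge2$ and $r\ge4$ chosen below exist.

For $k=2$, Propositions 3 and 5 give a diagram of size $O(n^2\log2t+nt\log^22t)$ with $w^{(t)}\ge n/2$. Take the largest even $n$ for which this size bound is at most $N$.

For $k\ge3$, Propositions 4 and 5, with $q=O(r\log2t)$, give a diagram of size $O(r^32^r\,t\log^22t)$ with $w^{(t)}\ge2^r/(256r)$. Taking the largest admissible $r$ yields

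$$w^{(t)}=\Omega\Big(\frac{N}{t\log^2(2t)\log^4N}\Big)=\Omega\Big(\frac N{t\log^6N}\Big).$$

For $t=1$, use the diagram of the butterfly gadget itself. Its size is $(3r+2)r2^r+1$, and the largest admissible $r$ gives $w^{(1)}\ge2^r/(256r)=\Omega(N/\log^3N)$. ∎

## References

[arXiv:2612.20039] *Strong coloring numbers and shallow minors*. Preprint, 2026.

[Bär, 2025] M. Bär. *Combining Vertex Orderings*. Master's thesis, Karlsruhe Institute of Technology, 2025.

[Bodlaender *et al.*, 1995] H. Bodlaender, J. Gilbert, H. Hafsteinsson, and T. Kloks. Approximating treewidth, pathwidth, frontsize, and shortest elimination tree. *Journal of Algorithms*, 18, 1995.

[Dechter, 2000] R. Dechter. A new perspective on algorithms for optimizing policies under uncertainty. In *Proc. AIPS*, 2000.

[Dilworth, 1950] R. Dilworth. A decomposition theorem for partially ordered sets. *Annals of Mathematics*, 51, 1950.

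[Fomin *et al.*, 2012] F. Fomin, D. Lokshtanov, N. Misra, and S. Saurabh. Planar F-deletion: approximation, kernelization and optimal FPT algorithms. In *Proc. FOCS*, 2012.

[Jensen *et al.*, 1994] F. Jensen, F. V. Jensen, and S. Dittmer. From influence diagrams to junction trees. In *Proc. UAI*, 1994.

[Leighton, 1992] F. T. Leighton. *Introduction to Parallel Algorithms and Architectures*. Morgan Kaufmann, 1992.

[Madsen and Jensen, 1999] A. Madsen and F. V. Jensen. Lazy evaluation of symmetric Bayesian decision problems. In *Proc. UAI*, 1999.

[McDiarmid, 1989] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, 1989.

[Pralet *et al.*, 2006] C. Pralet, T. Schiex, and G. Verfaillie. From influence diagrams to multi-operator cluster DAGs. In *Proc. UAI*, 2006. arXiv:1206.6844.

[Rose *et al.*, 1976] D. Rose, R. Tarjan, and G. Lueker. Algorithmic aspects of vertex elimination on graphs. *SIAM Journal on Computing*, 5, 1976.

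[van den Heuvel and Kierstead, 2021] J. van den Heuvel and H. Kierstead. Uniform orderings for generalized coloring numbers. *European Journal of Combinatorics*, 91, 2021. arXiv:1907.12149.
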